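# Testing from a single subject in FANOVA models with randomly shifted sparse wavelet effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tests for the global trend in a mixed-effects functional analysis of variance model. The number of subjects and the distribution of the random effects stay fixed while the noise level tends to zero. The random effects are square integrable sparse wavelet series with known parameters, in which a proportion of order $2^{-bj}$, $0<b\le1$, of the coefficients on level $j$ is non-zero. If their dyadic grid has a fixed origin, no test is uniformly consistent. We show that this changes when the series is made stationary by an unobserved uniform shift. For a compactly supported wavelet whose regularity exceeds an explicit bound, one subject then suffices to attain the minimax rate of the white noise model over Besov balls with $sp>1$ and $s>1/4$. Adaptation to smoothness costs a log–log factor. Consistent estimation of the trend from one subject remains impossible.

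*MSC:* Primary 62G10; Secondary 62G20, 42C40

*Keywords:* Besov spaces; Functional hypothesis testing; Mixed effects; Stationarity; Uncertainty principle; Wavelets

## 1. Introduction

Many experiments record a few subjects with high precision. The differences between subjects are then much larger than the measurement error. It is natural to ask what such data can say about the population from which the subjects were drawn.

Minimax testing of a signal in white noise was developed by Ingster (1993), Spokoiny (1996) and Lepski and Spokoiny (1999). Abramovich et al. (2004) carried it over to fixed-effects *functional analysis of variance* (FANOVA). Abramovich and Angelini (2006) added random subject effects, modelled by the sparse wavelet series of Abramovich et al. (1998), and showed that the global trend can still be tested at the white noise rate. Their proof requires the variances of the random effects to be of the order of the noise variance, so that the subjects become identical in the limit. Other wavelet methods for functional mixed models were proposed by Morris and Carroll (2006) and Antoniadis and Sapatinas (2007).

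When the random effects do not vanish, the known optimal rates contain a term $m^{-1/2}$, where $m$ is the number of subjects. See Cai and Yuan (2011) for estimation and Mostafaiy and Dawood (2026) for testing. More precise measurements do not reduce this term, and consistency requires $m\to\infty$. The model of Abramovich and Angelini (2006) also admits no uniformly consistent test when $m$ and the random-effects distribution are fixed (Proposition 1).

Those authors observed that their random effects are *non-stationary*. The process is tied to a dyadic grid that starts at $t=0$, although for a periodic phenomenon such as a gait cycle this origin is a convention. We ask what happens when the convention is removed by giving each subject an unobserved, uniformly distributed origin.

It turns out that the barrier disappears. Suppose that the parameters of the random effects are known, their sparsity exponent satisfies $0<b\le1$, and the wavelet is compactly supported and sufficiently regular. Then the minimax rate over the Besov balls of Section 2.2 is the white noise rate for every fixed $m$, including $m=1$. A trend whose norm tends to zero can thus be detected in one curve, beneath a random effect of constant size. The lower bounds cited above concern other classes of random effects and do not apply here.

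The reason is an uncertainty principle. For most positions of the grid, a dominant wavelet coefficient of a fixed function is accompanied by a cluster of comparable ones, whereas a sparse random series has no clusters on the fine levels of its own grid. The use of uncertainty principles to overcome sparse noise of arbitrary size goes back to Logan; see Donoho and Stark (1989). The lack of translation invariance of compactly supported wavelet spaces is well known (Weber, 2000; Aldroubi et al., 2010). We need a local version that is uniform over functions (Lemma 4). Our test also averages over shifts, as in the cycle spinning of Coifman and Donoho (1995).

Section 2 defines the model. Section 3 constructs the non-adaptive and adaptive tests. Section 4 shows that sparsity and compact support cannot simply be dropped, and that estimation from one subject is impossible. Section 5 contains concluding remarks. The two theorems are proved in the appendix.

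## 2. The stationary mixed-effects FANOVA model

### 2.1. The model and the hypothesis to be tested

All functions on $[0,1]$ are extended periodically. For $i=1,\dots,r$ and $l=1,\dots,m$ we observe

$$dY_{i,l}(t)=\big(m_0+\mu(t)+a_i+\gamma_i(t)\big)dt+V_l(t-U_l)\,dt+\varepsilon\,dW_{i,l}(t),\qquad t\in[0,1], \tag{1}$$

where $\int\mu=\int\gamma_i=0$, $\sum_i a_i=0$ and $\sum_i\gamma_i\equiv0$. The random effects $V_l$, the phases $U_l$ and the standard Wiener processes $W_{i,l}$ are independent. The numbers $r$ and $m$ are fixed, and $\varepsilon\to0$ is known.

We call the model *anchored* if all $U_l=0$, as in Abramovich and Angelini (2006). We call it *stationary* if the $U_l$ are uniform on $[0,1)$ and unobserved.

The random effects cancel from treatment contrasts, so we consider only the global trend $\mu$. Our tests use the first subject alone. Averaging its curves over the treatments gives

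$$dY(t)=\big(m_0+\mu(t)+V(t-U)\big)dt+\eta\,dW(t),\qquad \eta=\varepsilon/\sqrt r. \tag{2}$$

From now on both $i$ and $j$ denote resolution levels.

### 2.2. The alternative set

Let $B^s_{p,q}(M)$ be a ball of the periodic Besov space with its usual translation-invariant norm. Throughout, $1\le p,q\le\infty$, $sp>1$ and $s>1/4$. We test

$$\mathrm H_0:\mu\equiv0\quad\text{versus}\quad \mathrm H_1:\mu\in\mathscr F(\rho)=\Big\{\mu\in B^s_{p,q}(M):\int\mu=0,\ \|\mu\|_2\ge\rho\Big\}.$$

Put $p'=\min(p,2)$, $s'=s+1/2-1/p'$ and $s''=s+1/4-1/(2p')$.

### 2.3. Model for the random effects

Let $\psi$ and $\varphi$ be the wavelet and the scaling function of an orthonormal multiresolution analysis $(\mathcal V_n)$. We assume that both are supported in $[-S,S]$, where $S\ge1$ is a power of two, and belong to $C^v$ for an integer $v\ge2$. Then $\psi$ has at least $v$ vanishing moments. Such wavelets exist for every $v$ (Daubechies, 1992). Write

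$$\psi_{j,x}(t)=2^{j/2}\psi(2^j(t-x)),\qquad f_j(x)=\int_{\mathbb R}f\,\psi_{j,x},$$

and let $\psi^\circ_{j,x}$ be the periodization of $\psi_{j,x}$. The *grid of phase* $u$ is

$$\mathcal G(u)=\{(j,x):j\ge0,\ x\in u+2^{-j}\mathbb Z\}.$$

On the circle, positions and distances are taken modulo one. For each $u$, the constant function and the $\psi^\circ_{j,x}$, $(j,x)\in\mathcal G(u)$, form an orthonormal basis of $L_2[0,1]$.

The $V_l$ are copies of $V=\sum_{j\ge0}\sum_{k=0}^{2^j-1}V_{jk}\psi^\circ_{j,k2^{-j}}$, with independent coefficients

$$V_{jk}\sim\pi_jN(0,\tau_j^2)+(1-\pi_j)\delta_0,\qquad \tau_j^2=c_12^{-aj},\qquad \pi_j=\min(1,c_22^{-bj}). \tag{3}$$

The parameters are known and do not depend on $\varepsilon$. Unless stated otherwise,

$$c_1,c_2>0,\qquad 0<b\le1,\qquad a+b>1. \tag{4}$$

The last condition says that $E\|V\|_2^2<\infty$. A random constant could be added to $V$ without affecting the results. We call the point $(j,U+k2^{-j})$ *active* if $V_{jk}\ne0$.

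For a test $\phi$, let $\alpha(\phi)=P_0(\phi=1)$ and $\beta(\phi,\rho)=\sup_{\mu\in\mathscr F(\rho)}P_\mu(\phi=0)$.

**Proposition 1.** *In the anchored model, for all sufficiently small $\rho$, all $\varepsilon$ and all tests $\phi$,*

$$\alpha(\phi)+\beta(\phi,\rho)\ge2\pi_0^m\,\Phi\big(-\sqrt m\,\rho/(2\tau_0)\big),$$

*where $\Phi$ is the standard normal distribution function.*

To see this, take $\mu=\rho\psi^\circ_{0,0}$. With probability $\pi_0^m$ the coarsest coefficient is active in every subject. On this event the problem reduces to testing $N(0,\tau_0^2)$ against $N(\rho,\tau_0^2)$ from $m$ observations.

## 3. Main results

### 3.1. Background in functional hypothesis testing

A sequence $\rho(\eta)\to0$ is the *minimax rate of testing* if two conditions hold.

(i) If $\rho'(\eta)=o(\rho(\eta))$, then $\inf_\phi[\alpha(\phi)+\beta(\phi,\rho'(\eta))]\to1$.

(ii) For all $\alpha,\beta>0$ there are a constant $c$ and tests with $\alpha(\phi)\le\alpha+o(1)$ and $\beta(\phi,c\rho(\eta))\le\beta+o(1)$.

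Without random effects, the minimax rate is

$$\rho(\eta)=\eta^{4s''/(4s''+1)} \tag{5}$$

(Ingster, 1993; Spokoiny, 1996; Lepski and Spokoiny, 1999). Independent random effects with a known distribution can be simulated and added to the data. Hence (5) satisfies condition (i) in model (1) as well.

### 3.2. Minimax test

The standardized wavelet transform of (2) is

$$Z_j(x)=\eta^{-1}\int_0^1\psi^\circ_{j,x}\,dY=\theta_j(x)+R_j(x)+\xi_j(x).$$

Here $\theta_j=\mu_j/\eta$, the term $R_j$ comes from the random effect, and $\xi_j(x)\sim N(0,1)$. Put $\kappa_j=\tau_j/\eta$. Fix $\bar s\ge s$ and define

$$\delta=\frac b{300(4\bar s+1)},\qquad\lambda=\eta^{-\delta},\qquad H=\lambda^6,\qquad L=\lceil2/b\rceil,$$

$$J_\eta=\lceil\log_2\eta^{-2}\rceil,\qquad h=\lceil J_\eta^{1/2}\rceil,\qquad D=\lceil J_\eta^{1/4}\rceil.$$

The test has two parts. The first asks whether the large coefficients look like those of a random effect on *some* grid. A *cluster* is a set of $L$ distinct points $(i,x)$ of one grid that all satisfy

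$$j\le i\le\min(j+D,J_\eta),\qquad|x-y|\le D2^{-j}$$

for a common $j\ge h$ and a common $y$. A phase $u$ in $\mathcal U=4^{-J_\eta}\mathbb Z\cap[0,1)$ is *admissible* if the following two conditions hold.

(A1) Every cluster in $\mathcal G(u)$ contains a point with $|Z_i(x)|\le\lambda$.

(A2) $|Z_i(x)|\le\lambda(1+\kappa_i)$ for all $(i,x)\in\mathcal G(u)$ with $h\le i\le J_\eta$.

Let $\phi^{\rm c}=1$ if no phase is admissible, and $\phi^{\rm c}=0$ otherwise.

The second part detects trends with only moderate coefficients. For $j$ in $\mathcal J=\{j:J_\eta/(8\bar s+2)\le j\le J_\eta\}$, let

$$T_j=2^j\int_0^1g(Z_j(x))\,dx,\qquad g(z)=\min(z^4,H^4).$$

This statistic is translation invariant, so it needs no estimate of $U$. Its null mean $E_0T_j$ and variance $\sigma_j^2$ are determined by the known parameters. With $J^*=2(4s''+1)^{-1}\log_2\eta^{-2}$, the test at level $\alpha$ is

$$\phi^*=\max\left(\phi^{\rm c},\ \mathbf 1\left\{\max_{j\in\mathcal J}\frac{T_j-E_0T_j}{(1+|j-J^*|)\,\sigma_j}>\frac2{\sqrt\alpha}\right\}\right).$$

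**Theorem 1.** *Consider the stationary model (1), (3), (4) with known parameters and any fixed $m\ge1$. Let $sp>1$ and $1/4<s\le\bar s$, and let the compactly supported wavelet have regularity*

$$v\ge(12\bar s+6)/b. \tag{6}$$

*Then (5) is the minimax rate of testing, and $\phi^*$ attains it. That is, $\alpha(\phi^*)\le\alpha+o(1)$, and for every $\beta>0$ there is a constant $c$ such that*

$$\beta\big(\phi^*,c\,\eta^{4s''/(4s''+1)}\big)\le\beta+o(1).$$

**Remark 1.** Condition (6) is stronger than the customary $v>s$. It is used only for the statistics $T_j$. If merely $v\ge2$ and $v>s$, then $\phi^{\rm c}$ alone, with any fixed $\delta\in(0,1/6)$, has both error probabilities tending to zero at the distance $c\,\eta^{(1-6\delta)2s/(2s+1)}$ for a suitable $c$. This is verified in the appendix.

### 3.3. Adaptive test

The test $\phi^*$ depends on the Besov ball only through $J^*$. When only the bound $\bar s$ is known, we use

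$$\phi^{\rm a}=\max\left(\phi^{\rm c},\ \mathbf 1\Big\{\max_{j\in\mathcal J}2^{-j/2}(T_j-E_0T_j)>100S\sqrt{\ln J_\eta}\Big\}\right).$$

**Theorem 2.** *Under the assumptions of Theorem 1, $\alpha(\phi^{\rm a})\to0$. For every $(s,p,q,M)$ allowed there, a constant $c$ exists such that*

$$\beta\Big(\phi^{\rm a},\ c\,\eta^{4s''/(4s''+1)}(\ln\ln\eta^{-2})^{s'/(4s''+1)}\Big)\to0.$$

This is the adaptive rate stated by Abramovich and Angelini (2006) for vanishing random effects. A log–log loss is unavoidable even without random effects (Spokoiny, 1996).

## 4. Limits of single-subject inference

### 4.1. Stationary models without consistent tests

Stationarity alone does not explain Theorem 1.

**Proposition 2.** *Modify the stationary model in one of the following ways.*

(i) *Replace (3) by Gaussian coefficients with the same variances $\pi_j\tau_j^2$, and assume $a+b<2v$.*

(ii) *Replace $\psi$ by the Meyer wavelet.*

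(iii) *Take $m=1$, $b>1$ and $c_2<1$.*

*Then there are $\rho_0,c>0$ such that $\alpha(\phi)+\beta(\phi,\rho_0)\ge c$ for all $\varepsilon$ and all tests $\phi$.*

*Proof.* In (i) and (ii), take $\mu(t)=\sqrt2\rho_0\sin2\pi t$ with $\rho_0$ small, and condition on the phases.

In (i), $|\mu_j(x)|\le C2^{-j(v+1/2)}$. The squared Cameron–Martin norm of $\mu$ is therefore at most $C\sum_j2^{j(a+b-2v)}<\infty$, uniformly in the phase. Gaussian measures that differ by a shift of bounded Cameron–Martin norm cannot be separated with arbitrarily small errors.

In (ii), $\hat\psi$ vanishes on $(-2\pi/3,2\pi/3)$, so $\mu_j\equiv0$ for $j\ge2$. The three remaining coefficients are active in all subjects with probability $(\pi_0\pi_1^2)^m$. The argument of Proposition 1 then applies.

In (iii), all $\pi_j<1$ and $\sum_j2^j\pi_j<\infty$. Hence the events "$V=0$" and "only $V_{00}$ is non-zero" both have positive probability. Draw $\mu=\zeta\psi^\circ_{0,U'}$, where $U'$ is uniform and $\zeta$ is an independent $N(0,\tau_0^2)$ variable conditioned on $[\rho_0,2\rho_0]$. Let $Q$ be the law of the data with this random trend and no random effect. Both the null law and the mixture alternative dominate $cQ$ for some $c>0$ not depending on $\varepsilon$. □

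### 4.2. Estimation of the trend

By subtracting $\mu_0$ from the data, Theorem 1 applies to any simple hypothesis $\mu=\mu_0$. Nevertheless, the trend cannot be recovered.

**Proposition 3.** *In the stationary model with $m=1$ and $v>s+1$, no estimator is $L_2$-consistent at every zero-mean $\mu\in B^s_{p,q}(M)$.*

*Proof.* Give $\mu$ the centred Gaussian prior whose Cameron–Martin space is the zero-mean periodic Sobolev space of order $v$. Its paths have every Sobolev order below $v-1/2$. Since $v>s+1$, Sobolev embedding shows that $B^s_{p,q}(M/2)$ has positive prior probability.

Condition on $V_{00}\ne0$. Choose $\rho>0$ with $\rho\psi^\circ_{0,0}\in B^s_{p,q}(M/2)$, and put

$$\tilde\mu=\mu+\rho\psi^\circ_{0,U},\qquad\tilde V=V-\rho\psi^\circ_{0,0}.$$

This substitution leaves the data unchanged. By the Cameron–Martin theorem, applied given $U$, it takes the joint law of the trend, random effect, phase and Wiener processes to an equivalent law. Neither law depends on $\varepsilon$.

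A consistent estimator converges in probability to $\mu$ on the event $\mu\in B^s_{p,q}(M)$. By the equivalence, it also converges to $\tilde\mu$ on the event $\tilde\mu\in B^s_{p,q}(M)$. The two events occur together with positive probability, and $\|\mu-\tilde\mu\|_2=\rho$. This is a contradiction. □

## 5. Concluding remarks

Under the assumptions of Theorem 1, the origin of the dyadic grid decides whether a fixed group of subjects permits uniformly consistent testing. With a fixed origin, no fixed number of subjects is enough. With a random origin, one subject gives the same rate as if there were no random effects.

The results are asymptotic and rely on the exact zeros in (3). Some constants come from compactness arguments, and we make no claim about finite samples. We do not know whether (6) can be relaxed to $v>s$. Unknown random-effects parameters, the case $b=0$ with $c_2<1$, and estimation from two or more subjects also remain open.

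## Appendix

The positive constants $c,C$ do not depend on $\eta$, on the level, on the phase or on the particular $\mu$ in the ball. We take $\eta$ sufficiently small throughout. Every fixed power of $J_\eta$ or of $2^h$ is $\lambda^{o(1)}$.

For $v>s$, the wavelet characterization of Besov spaces (Meyer, 1992), applied to the translates of $\mu\in B^s_{p,q}(M)$, gives

$$\sum_{k=0}^{2^j-1}|\mu_j(u+k2^{-j})|^{p'}\le C2^{-js'p'},\qquad\|\mu_j\|_\infty\le C2^{-j/2}. \tag{7}$$

The second bound uses $sp>1$. Averaging Parseval's identity over the phase gives

$$\|\mu\|_2^2=\eta^2\sum_{j\ge0}2^j\int_0^1\theta_j^2. \tag{8}$$

Let $\Gamma_{ik}^j(x)=\langle\psi^\circ_{i,u+k2^{-i}},\psi^\circ_{j,x}\rangle$. For given $i,j,x$, at most $C2^{(i-j)_+}$ of these numbers are non-zero. A Taylor expansion of the coarser wavelet against the vanishing moments of the finer one bounds each by $C2^{-|i-j|(v+1/2)}$. Putting the derivative on the coarser wavelet similarly bounds each $x$-derivative by $C2^{\min(i,j)-3|i-j|/2}$. Thus

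$$\sum_k|\Gamma^j_{ik}|\le C2^{-|i-j|},\qquad\sum_k|\Gamma^j_{ik}|^2\le C2^{-2v|i-j|},\qquad\sum_k|(\Gamma^j_{ik})'|\le C2^{\min(i,j)-|i-j|/2}. \tag{9}$$

**Proof of Theorems 1 and 2.** Put

$$e_j=2^j\int_0^1(\theta_j^2+\theta_j^4),\qquad G_j=2^j\int_0^1g(\theta_j+\xi_j).$$

We use three lemmas, which are proved below.

**Lemma 1.** *Assume (4), $v\ge2$ and $0<\delta<1/6$. Then $P_0(\phi^{\rm c}=1)\to0$. Moreover, $P_\mu(\phi^{\rm c}=0)\to0$ uniformly over $\mu$ satisfying (7) and $\sup_j\|\theta_j\|_\infty\ge H$.*

**Lemma 2.** *Under the assumptions of Theorem 1, let $j\in\mathcal J$ and $\|\theta_j\|_\infty\le H$. Then $E_0(T_j\mid U)=E_0T_j$, and*

$$E_\mu(T_j\mid U)\ge E_0T_j+ce_j,$$

$$\mathrm{Var}_\mu\, G_j\le C(2^j+H^2e_j),\qquad\mathrm{Var}_\mu(T_j-G_j\mid U)\le C2^{j(1-b/6)}.$$

**Lemma 3.** *For $w\ge1$, define the real numbers $J$ and $\mathcal E$ by $\mathcal E=w2^{J/2}=\eta^{-p'}2^{-Js'p'}$, so that*

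$$\mathcal E=\eta^{-2/(4s''+1)}w^{4s'/(4s''+1)}.$$

*Let $B\ge1$. Suppose that a zero-mean $\mu\in B^s_{p,q}(M)$ satisfies $\sup_j\|\theta_j\|_\infty\le H$ and $e_j\le Bw(1+|j-J|)2^{j/2}$ for all $j\in\mathcal J$. Then $\|\mu\|_2^2\le CB\eta^2\mathcal E$, where $C$ does not depend on $B$ or $w$.*

The definitions of $\mathcal J$ and $\delta$ give

$$\eta^{-1}\le2^{j(4\bar s+1)},\qquad H\le2^{bj/50}\qquad(j\in\mathcal J). \tag{10}$$

*Type I errors.* By Lemma 1 and Chebyshev's inequality,

$$\alpha(\phi^*)\le o(1)+\frac\alpha4\sum_j(1+|j-J^*|)^{-2}\le\alpha+o(1).$$

For $\phi^{\rm a}$, split the integral defining $G_j$ into $2^j$ equal intervals, and group them by their index modulo $4S$. Under $\mathrm H_0$, each group is a sum of at most $2^j$ independent variables with values in $[0,H^4]$ and variances at most $E\xi^8=105$.

Take $z=21\sqrt{\ln J_\eta}$. By Bernstein's inequality and (10), a group exceeds its mean by $z2^{j/2}$ with probability at most $e^{-z^2/211}\le J_\eta^{-2}$. By Lemma 2, $T_j-G_j$ exceeds its conditional mean by $2^{j/2}$ with probability at most $C2^{-bj/6}$. Summing over the groups and over $j\in\mathcal J$ gives $\alpha(\phi^{\rm a})\to0$.

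*Type II errors.* By Lemma 1 we may assume that $\sup_j\|\theta_j\|_\infty\le H$. Take $w=1$ for $\phi^*$, in which case $J=J^*$, and $w=\sqrt{\ln J_\eta}$ for $\phi^{\rm a}$. Lemma 2 gives $\sigma_j^2\le C2^j$. Hence there is a constant $C_1$ such that the test rejects whenever, for some $j\in\mathcal J$,

$$T_j-E_0T_j>C_1w(1+|j-J|)2^{j/2}.$$

If $\|\mu\|_2^2>CB\eta^2\mathcal E$, Lemma 3 provides a level $j\in\mathcal J$ with $e_j>Bw(1+|j-J|)2^{j/2}$. For large $B$, the threshold above is at most half of the mean shift $ce_j$. Chebyshev's inequality, given $U$, bounds the probability of acceptance by

$$C\,\frac{2^j+H^2e_j}{e_j^2}\le\frac C{B^2w^2}+CH^22^{-j/2}=\frac C{B^2w^2}+o(1).$$

This proves both upper bounds. The lower bound in Theorem 1 was obtained in Section 3.1. □

**Proof of Remark 1.** If $\sup_j\|\theta_j\|_\infty\le H$, then (7) and (8) give

$$\|\mu\|_2^2\le\sum_j\min\big\{2^j(\eta H)^2,\ C(\eta H)^{2-p'}2^{-js'p'}\big\}\le C(\eta H)^{4s/(2s+1)}.$$

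Every trend of larger norm is covered by Lemma 1. □

**Proof of Lemma 1.** We need two deterministic facts about wavelets on the real line. Their proofs conclude the appendix.

**Lemma 4.** *For every $L\ge1$ and $\beta>0$ there are $n\in\mathbb N$ and $c>0$ with the following property. Let $f$ be locally square integrable, with $|f_0(0)|=\sup_{i\ge0}\|f_i\|_\infty=1$. Then, for all $u\in[0,1)$ outside a set of measure at most $\beta$, there are $L$ distinct points $(i,x)\in\mathcal G(u)$ such that*

$$1\le i\le n,\qquad|x|\le6S,\qquad\inf_{|y-x|\le c}|f_i(y)|\ge c.$$

**Lemma 5.** *For every $L\ge1$ there are $n\in\mathbb N$ and $c>0$ such that, for every $u\notin2^{-n}\mathbb Z$, at least $L$ points $(i,x)\in\mathcal G(u)$ satisfy*

$$i\le n,\qquad|x|\le2S,\qquad|\langle\psi,\psi_{i,x}\rangle|\ge c\,\mathrm{dist}(u,2^{-n}\mathbb Z).$$

Let $\Omega$ be the event that $|V_{ik}|\le\tau_i(J_\eta+i)$ for all $i,k$, and that $|\xi_j(x)|\le J_\eta$ for all $j\le J_\eta$ and $x\in\mathcal U$. Gaussian tail bounds give $P(\Omega)\to1$. By (4), $a>0$, so $\kappa_i$ decreases. On $\Omega$, the last bound in (9) therefore yields

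$$|R_j(x)-R_j(y)|\le CJ_\eta|x-y|\max_{i\le j}2^i\kappa_i,\qquad j\le J_\eta. \tag{11}$$

Note also that $R_j(U+k2^{-j})=V_{jk}/\eta$.

*Step 1: the null hypothesis.* For each $j$, the clusters of $\mathcal G(U)$ associated with $j$ lie in $2^j$ windows of at most $CD2^D$ points each. Since $bL\ge2$, the expected number of clusters consisting only of active points is at most

$$\sum_{j\ge h}2^j(CD2^D2^{-bj})^L\le2(CD2^D)^L2^{-h}\to0.$$

Let $u\in\mathcal U$ be nearest to $U$. On $\Omega$, moving from $\mathcal G(U)$ to $\mathcal G(u)$ changes each $R_j$, $j\le J_\eta$, by at most $CJ_\eta\eta\le1$. Hence (A2) holds, and $|Z_j(x)|\le1+J_\eta\le\lambda$ at the image of every inactive point. So $u$ is admissible with probability tending to one.

*Step 2: admissible phases are accurate, whatever the trend.* Write $\Delta_j=\mathrm{dist}(u-U,2^{-j}\mathbb Z)$. We show that, with probability tending to one uniformly in $\mu$, every admissible $u$ satisfies

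$$2^j\kappa_j\Delta_j\le\lambda^2,\qquad3h\le j\le J_\eta. \tag{12}$$

Let $K=\lceil10/\delta\rceil$. Divide the circle into $2K$ equal arcs and keep every second arc. Since $b\le1$, a given arc contains no active point on the levels $j-2h,\dots,j-h$ with probability at most $e^{-ch}$. As $KJ_\eta e^{-ch}\to0$, we may assume that every kept arc contains such a point, for every $j$ in (12).

Fix $u$ and $j$. Condition on $U$ and on the active set, and suppose that the inequality in (12) fails. Select one such active point in each kept arc. Condition further on the noise and on all other coefficients of $V$. The $K$ selected coefficients remain independent and Gaussian.

Apply Lemma 5, rescaled around a selected point of level $i$. It gives a cluster in $\mathcal G(u)$, at each point of which the conditional standard deviation of $Z$ is at least

$$c\,\kappa_i\,\mathrm{dist}\big(2^i(u-U),2^{-n}\mathbb Z\big)=c\,\kappa_i2^i\Delta_{i+n}\ge c\,\kappa_j2^{j-2h}\Delta_j\ge c\,4^{-h}\lambda^2.$$

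Whatever the conditional means are, this cluster contains a point with $|Z|\le\lambda$ with probability at most $C4^h/\lambda\le\lambda^{-1/2}$.

The kept arcs are separated by $1/(2K)$, and the wavelets involved have supports of length $O(2^{-h})$. Each cluster thus depends on only one selected coefficient, and the $K$ events are conditionally independent. So (A1) holds for $u$ with probability at most $\lambda^{-K/2}\le\eta^5$. There are at most $CJ_\eta\eta^{-4}$ pairs $(u,j)$, and (12) follows.

For $(j,x)\in\mathcal G(u)$, let $\bar x$ be the nearest point of $U+2^{-j}\mathbb Z$. Since $\Delta_j$ is non-increasing in $j$, (12) gives $\Delta_j\max_{i\le j}2^i\kappa_i\le2^{3ah/2}\lambda^2$. On $\Omega$, by (11), every admissible $u$ then satisfies

$$|R_j(x)-R_j(\bar x)|\le\lambda^3,\qquad(j,x)\in\mathcal G(u),\quad3h\le j\le J_\eta. \tag{13}$$

From now on we work on the event where $\Omega$, (12) and (13) hold.

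*Step 3: a large trend coefficient on a fine level.* Put $A_j=\sup_{i\ge j}\|\theta_i\|_\infty$. These suprema are attained, by (7). If $|\theta_j(x)|=A_j>0$, the function

$$f(y)=2^{-j/2}\mu(x+2^{-j}y)/(\eta A_j) \tag{14}$$

has $f_i(y)=\theta_{j+i}(x+2^{-j}y)/A_j$ and satisfies the hypothesis of Lemma 4. Taking $L=1$ and $\beta=1/2$ there gives $A_{j+1}\ge c_0A_j$ for a fixed $c_0\in(0,1]$. If $A_j$ is not attained on level $j$, this inequality is trivial.

Since $A_0\ge H=\lambda^6$, we obtain

$$A:=A_{3h}\ge c_0^{3h}A_0\ge\lambda^5.$$

Choose $j^*\ge3h$ and $x^*$ with $|\theta_{j^*}(x^*)|=A$. By (7), $2^{j^*}\le C\eta^{-2}\lambda^{-10}$, so $j^*\le(1-4\delta)J_\eta$.

*Step 4: the case $\kappa_{j^*}\ge\lambda^3$.* Fix $\beta>0$ and apply Lemma 4 to (14) at $(j^*,x^*)$. The rescaled phase $2^{j^*}(U-x^*)$ is uniform modulo one. With probability at least $1-\beta$, we obtain $L$ points of $\mathcal G(U)$ on the levels $j^*+1,\dots,j^*+n$, all within $6S2^{-j^*}$ of $x^*$. Within distance $c2^{-j^*}$ of each of them, $|\theta_i|\ge cA$ on the corresponding level.

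These points depend only on $\mu$ and $U$. They are therefore all inactive with probability at least $1-L\pi_h\to1$.

Suppose that $u$ is admissible. By (12), $\Delta_{j^*}\le2^{-j^*}/\lambda$. A translation of this size carries the $L$ points to a cluster in $\mathcal G(u)$, and the original points are the corresponding $\bar x$. By (13), throughout this cluster

$$|Z_i(x)|\ge c\lambda^5-\lambda^3-J_\eta>\lambda,$$

which contradicts (A1). Hence $P_\mu(\phi^{\rm c}=0)\le\beta+o(1)$ uniformly in $\mu$, and $\beta$ is arbitrary.

*Step 5: the case $\kappa_{j^*}<\lambda^3$.* Since $\lambda^3\le\eta^{-1/2}$, we now have $j^*\ge cJ_\eta$. Suppose that $u$ is admissible, and expand $\mu$ in the basis of phase $u$:

$$\theta_{j^*}(x^*)=\sum_{i,k}\theta_i(u+k2^{-i})\,\Gamma^{j^*}_{ik}(x^*).$$

All the coefficients are bounded by $A_0\le c_0^{-3h}A$. By (9), the levels with $|i-j^*|>C_2h$ contribute at most $A/2$ when the constant $C_2$ is large. Using (9) again, some $(i,x)\in\mathcal G(u)$ with $|i-j^*|\le C_2h$ has $|\theta_i(x)|\ge cA$.

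This level satisfies $3h\le i\le J_\eta$ and $\kappa_i\le\lambda^{3+o(1)}$. By (13),

$$|Z_i(x)|\ge c\lambda^5-2J_\eta\kappa_i-\lambda^3-J_\eta>\lambda(1+\kappa_i),$$

which contradicts (A2). □

**Proof of Lemma 2.** The statistic $T_j$ is translation invariant and the noise is stationary, so $E_0(T_j\mid U)$ is constant. We condition on $U$ for the rest of the proof.

Write $R_j=R^{\rm in}+R^{\rm out}$, where $R^{\rm in}$ collects the levels $i$ of $V$ with $|i-j|\le bj/3$. Given any active set, $R^{\rm out}(x)$ is centred Gaussian. By (9), (10) and (6), its variance is at most

$$C\eta^{-2}2^{-2vbj/3}\le C4^{-j}. \tag{15}$$

Let $\mathcal M_x$ be the event that the support of some active wavelet contributing to $R^{\rm in}$ meets the support of $\psi^\circ_{j,x}$. Outside this event $R^{\rm in}(x)=0$, and

$$P(\mathcal M_x)\le C\sum_{|i-j|\le bj/3}\pi_i2^{(i-j)_+}\le C2^{-2bj/3}. \tag{16}$$

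*The mean.* Given the active set, $R_j(x)+\xi_j(x)$ has the law of $\sigma\xi$, with $\xi\sim N(0,1)$ and $\sigma\ge1$. By (15) and (16), $\sigma^2\le2$ with probability at least $1/2$. We have

$$Eg(\theta+\sigma\xi)-Eg(\sigma\xi)=\int_0^H4y^3\big[P(|\theta+\sigma\xi|>y)-P(|\sigma\xi|>y)\big]dy.$$

The bracket is non-negative for every $\sigma$. Let $1\le\sigma^2\le2$.

For $|\theta|\le6$ and $y\in[1/2,1]$, the bracket is at least $c\theta^2$, because it is even in $\theta$, strictly increasing in $|\theta|$, and has a positive second derivative at zero. For $6\le|\theta|\le H$ and $y\in[|\theta|/2,|\theta|]$, it is at least $1/2-2/9$. In both cases the integral is at least $c(\theta^2+\theta^4)$. Integration over $x$ gives the bound on the mean.

*The variances.* The Gaussian Poincaré inequality gives $\mathrm{Var}\,g(\theta+\xi)\le C(1+\theta^6)$. The values of $\xi_j$ at distance greater than $2S2^{-j}$ are independent. Hence

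$$\mathrm{Var}\,G_j\le C2^j\int_0^1(1+\theta_j^6)\le C(2^j+H^2e_j).$$

The function $g$ is $4H^3$-Lipschitz. By (15), deleting $R^{\rm out}$ changes $T_j$ by a variable with second moment at most $CH^6\le C2^{j(1-b/6)}$. What remains of $T_j-G_j$ is

$$2^j\int_0^1\big[g(\theta_j+R^{\rm in}+\xi_j)-g(\theta_j+\xi_j)\big]dx.$$

The integrand is bounded by $H^4\mathbf 1_{\mathcal M_x}$ in absolute value. Its values at distance greater than $C2^{-j+bj/3}$ are independent. By (16) and (10), the variance is at most

$$C\,4^j\cdot2^{-j+bj/3}\cdot H^8\,2^{-2bj/3}\le C2^{j(1-b/6)}.\qquad\square$$

**Proof of Lemma 3.** We split the sum in (8) into four parts.

The levels below $\mathcal J$ contribute at most $C\eta^{-1/(4\bar s+1)}H^2\le C\mathcal E$, since $s''\le\bar s$.

The levels $j\in\mathcal J$ with $j\le J$ contribute at most $CB\mathcal E$, by the assumption on $e_j$.

For $j\in\mathcal J$ with $d=j-J>0$, (7) gives $2^j\int|\theta_j|^{p'}\le C\mathcal E2^{-ds'p'}$, while $e_j\le B\mathcal E(1+d)2^{d/2}$. By Hölder's inequality,

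$$2^j\!\int\theta_j^2\le\Big(2^j\!\int|\theta_j|^{p'}\Big)^{\frac2{4-p'}}e_j^{\frac{2-p'}{4-p'}}\le CB\mathcal E(1+d)\,2^{-d\frac{4s'p'-2+p'}{8-2p'}}.$$

These bounds sum to at most $CB\mathcal E$, because $4s'p'>2-p'$. This inequality is clear for $p'=2$, and for $p'<2$ it follows from $s'>1/2$.

By (7), the levels above $J_\eta$ contribute at most $C\eta^{4s'-2}$. This is at most $C\mathcal E$, because $s'>1/2$ when $p<2$, and $s'=s''=s>1/4$ when $p\ge2$. □

**Proof of Lemma 4.** Let $I=(-6S,6S)$. Let $\mathcal A$ be the set of pairs $(i,x)$, $i\ge0$, with $[x-S2^{-i},x+S2^{-i}]\subset I$.

*Step 1: compactness.* Let $f$ be as in the lemma. For $\chi\in C_c^1(I)$,

$$\langle f,\chi\rangle=\langle f^0,\chi\rangle+\sum_{i\ge0}\sum_kf_i(k2^{-i})\chi_i(k2^{-i}),$$

where $f^0$ belongs to the finite-dimensional space $\mathcal V_0|_I$. Since $|\chi_i|\le C2^{-3i/2}\|\chi'\|_\infty$, the double sum is bounded by $C\|\chi'\|_\infty$.

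Consequently, each of the functionals $f^0\mapsto f^0_i(x)$, $(i,x)\in\mathcal A$, is bounded uniformly in $f$. By finite dimensionality, $f^0$ itself is uniformly bounded after subtracting an element annihilated by all these functionals.

The Hahn–Banach and Riesz theorems now give a measure $\nu$ on $\bar I$, of total variation at most $C$, such that $f_i(x)=\int\psi_{i,x}'\,d\nu$ on $\mathcal A$. By weak-* compactness, any sequence of such functions has a subsequence whose transforms converge on $\mathcal A$ to the transform of a distribution $F:\chi\mapsto\int\chi'\,d\nu$. The convergence is locally uniform in $x$, since $\psi\in C^2$. In particular, $|F_0(0)|=1$.

*Step 2: only countably many phases are exceptional.* We claim that, for all but countably many $u\in[0,1)$, infinitely many points of $\mathcal G(u)\cap\mathcal A$ have $F_i(x)\ne0$.

Suppose not. Then there are $n$ and an uncountable set $\mathcal N\subset[0,1)$ such that, for $u\in\mathcal N$, all these coefficients vanish on the levels $i\ge n$. After removing countably many points, $\mathcal N$ has no isolated points.

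Let $F^u$ be the restriction of $F(\cdot+u)$ to $I'=(-2S,2S)$. The wavelet expansion of any $\chi\in C_c^\infty(I')$, started at level $n$, converges in $C^1$, and its terms are supported in $[-4S,4S]$. Applying $F(\cdot+u)$ to this expansion shows that $F^u\in\mathcal V_n|_{I'}$ for $u\in\mathcal N$. The span of these $F^u$ is therefore finite-dimensional and consists of continuous functions.

We now use the classical argument for finite-dimensional spaces of translates (cf. Anselone and Korevaar, 1964). As $u'\to u$ within $\mathcal N$, the quotient $(F^{u'}-F^u)/(u'-u)$ tends to $(F^u)'$ as a distribution. The span is closed, so it is stable under differentiation. All its elements are thus infinitely differentiable.

Let $N$ be the order of the first non-zero moment of $\psi$. It is finite because $\hat\psi$ is entire and non-zero. Fix $u\in\mathcal N$ and $y\in I'$, and choose $y_i\in2^{-i}\mathbb Z$ with $y_i\to y$. By Taylor's formula, for large $i$,

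$$0=2^{i(N+1/2)}\langle F^u,\psi_{i,y_i}\rangle\longrightarrow\frac{(F^u)^{(N)}(y)}{N!}\int t^N\psi(t)\,dt.$$

So $F$ is a polynomial of degree less than $N$ on $u+I'\supset[-S,S]$. This gives $F_0(0)=0$, a contradiction.

*Step 3: uniformity.* Suppose that the lemma fails. For every $n$, with $c=1/n$, there is then a function $f^{[n]}$ whose set of bad phases has measure greater than $\beta$. Pass to a subsequence converging to some $F$ as in Step 1.

The phases that are bad infinitely often along this subsequence form a set of measure at least $\beta$. By Step 2, one of them has $L$ grid points in $\mathcal A$, on positive levels, at which $F_i(x)\ne0$. Locally uniform convergence makes this phase good for all large $n$ in the subsequence, a contradiction. □

**Proof of Lemma 5.** We start from the Fourier argument that is standard for shift-invariant spaces (see Aldroubi et al., 2010). If a compactly supported $f\in L_2(\mathbb R)$ has only finitely many non-zero coefficients on $\mathcal G(0)$, then $f\in\mathcal V_n$ for some $n\ge1$. Both $f$ and $\psi$ are then finite combinations of the functions $\varphi(2^n\cdot-k)$, so $\hat f/\hat\psi$ has period $2^{n+1}\pi$.

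For $f=\psi(\cdot+u)$ this ratio is $e^{\mathrm iu\omega}$, which forces $u$ to be a dyadic rational. For $f=\psi'(\cdot+u)$ it is $\mathrm i\omega e^{\mathrm iu\omega}$, which is never periodic.

Put $d_{ik}(u)=\langle\psi,\psi_{i,u+k2^{-i}}\rangle=\langle\psi(\cdot+u),\psi_{i,k2^{-i}}\rangle$. If $u_0$ is not dyadic, infinitely many $d_{ik}(u_0)$ are non-zero. So $L$ of the functions $d_{ik}$ are bounded away from zero near $u_0$.

If $u_0$ is dyadic, then $\psi(\cdot+u_0)\in\mathcal V_n$ for large $n$, whereas its derivative lies in no $\mathcal V_n$. Hence $d_{ik}(u_0)=0\ne d_{ik}'(u_0)$ for infinitely many $(i,k)$. So $L$ of these functions satisfy $|d_{ik}(u)|\ge c|u-u_0|$ near $u_0$.

Cover $[0,1]$ by finitely many such neighbourhoods. Choose $n$ so large that it exceeds all the levels used and that $2^{-n}\mathbb Z$ contains all the dyadic centres. This gives the lower bound for $u\in[0,1]$, and hence for all $u$, since $\mathcal G(u+1)=\mathcal G(u)$. Finally, $\langle\psi,\psi_{i,x}\rangle\ne0$ implies $|x|\le2S$. □
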